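\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Co}{\mathbb{C}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\Large\bfseries On a trace inequality for angular synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angular synchronization asks for a vector of phases, given noisy relative phases on the edges of a weighted graph. Filbir, Krahmer and Melnyk proved error bounds for the least squares estimator and for its eigenvector relaxation, together with a tightness condition for the semidefinite relaxation. We give a short, self-contained proof of their theorem. Both error bounds follow from a single trace inequality for the noisy Laplacian, which involves neither the true phases nor the size of the noise. The argument also shows that the supremum norm of the eigenvector, which appears in the original bound, is not needed.
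\end{abstract}

\section{Introduction}

Let $x$ be an unknown point of the torus $\Tor^d=\{v\in\Co^d: |v_1|=\dots=|v_d|=1\}$. In \emph{angular synchronization} one observes noisy versions of some of the products $x_\ell x_j^*$ and wants to estimate $x$. The products do not see a common phase factor, so errors are measured by
\[
\dist(v,x)=\min_{\theta\in[0,2\pi)}\|v-e^{i\theta}x\|_2 .
\]
The natural estimator solves a nonconvex least squares problem (LSP). In practice it is often replaced by an eigenvector relaxation (ER) or by a semidefinite program (SDP), both introduced for this problem by Singer \cite{Singer}.

For Gaussian noise on the complete graph, these estimators are analyzed in \cite{BBS,ZB}. For arbitrary graphs and arbitrary angular noise, the setting relevant to ptychography, the guarantees are expressed through the spectral gap of the graph. Iwen et al.\ \cite{IPSV} treated ER on unweighted graphs, building on the Cheeger inequality of \cite{BSS}. Preskitt \cite{Preskitt} treated LSP and SDP. Filbir, Krahmer and Melnyk \cite{FKM} then obtained bounds for both LSP and ER with general weights. Their bound for ER contains the supremum norm of the computed eigenvector, and this factor is inherited by applications such as \cite{IPR}.

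This paper gives a simpler proof of the main theorem of \cite{FKM}. The idea is that \emph{whatever the noise, a positive semidefinite matrix with small SDP objective value is close to having rank one}. The true vector $x$ and the estimator $v$ both have small objective value. Hence $xx^*+vv^*$ is nearly of rank one, which says that $v$ is nearly parallel to $x$. This covers LSP and ER at once, and no supremum norm arises.

\section{Problem setup and previous results}

Let $G=(V,E,W)$ be an undirected weighted graph without loops on $V=\{1,\dots,d\}$, $d\ge2$. We regard $E$ as a symmetric set of ordered pairs. The weights satisfy $w_{\ell,j}=w_{j,\ell}\ge0$ and vanish outside $E$. The exact and the observed data are the Hermitian matrices with entries
\[
X_{\ell,j}=x_\ell x_j^*,\qquad \hat X_{\ell,j}=x_\ell x_j^*\,e^{i\eta_{\ell,j}},\qquad (\ell,j)\in E,
\]
and zeros elsewhere. The angular noise $\eta_{\ell,j}$ is otherwise arbitrary.

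We write $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the vector of ones. The map $\sgn(\alpha)=\alpha/|\alpha|$, with $\sgn(0)=0$, acts on vectors entrywise. With $D=\diag(W\one)$, the Laplacian of $G$ and the noisy Laplacian are
\[
L_G=D-W,\qquad \hat L=D-W\circ\hat X .
\]
The matrix $L_G$ is positive semidefinite and $L_G\one=0$. Its second smallest eigenvalue is the spectral gap $\tau_G$. The three estimators are defined by
\begin{align}
&\min\{z^*\hat Lz : z\in\Tor^d\}, \tag{LSP}\\
&\min\{z^*\hat Lz : \|z\|_2^2=d\}, \tag{ER}\\
&\min\{\tr(\hat LZ) : Z\succeq0,\ Z_{\ell,\ell}=1\text{ for all }\ell\}. \tag{SDP}
\end{align}
Put $R_{\ell,j}=w_{\ell,j}^{1/2}$. The noise level is $\varepsilon=\|R\circ(\hat X-X)\|_F$. It is determined by the objective value of the true vector:
\begin{equation}\label{eq:noise}
x^*\hat Lx=\frac12\sum_{(\ell,j)\in E}w_{\ell,j}\,|x_\ell-\hat X_{\ell,j}x_j|^2=\frac{\varepsilon^2}{2}.
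\end{equation}

The result to be proved is the following. References to \cite{FKM} use the numbering of the arXiv version.

\begin{theorem}[{\cite[Theorem 3.1]{FKM}}]\label{thm:old}
Assume $\tau_G>0$. Let $\tilde x$ be a minimizer of LSP, let $z$ be a minimizer of ER, and put $c_z=\sqrt{2+2\|z\|_\infty^2}$. Then
\[
\dist(\tilde x,x)\le\frac{2\varepsilon}{\sqrt{\tau_G}},\qquad
\dist(\sgn(z),x)\le\frac{2c_z\,\varepsilon}{\sqrt{\tau_G}} .
\]
If moreover $\|W\circ(\hat X-\tilde x\tilde x^*)\|<\tau_G/(1+\sqrt d)$, then $\tilde x\tilde x^*$ is the minimizer of SDP.
\end{theorem}

The proof in \cite{FKM} rests on four inequalities, two for each estimator. One pair bounds the error by the quadratic form of the noise-free Laplacian, using a change of variables and a projection onto $x^\perp$. The other pair passes from the noise-free form to the noisy one by splitting the contribution of each edge, and this is where $\|z\|_\infty$ enters. The assertion on SDP is quoted from \cite[Lemma 16]{Preskitt}.

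\section{Improved error bounds}

We prove the theorem in a stronger form, in which the two estimators need not be distinguished.

\begin{theorem}\label{thm:main}
Assume $\tau_G>0$.
\begin{enumerate}
\item[(a)] Every $v\in\Co^d$ with $\|v\|_2^2=d$ and $v^*\hat Lv\le x^*\hat Lx$ satisfies
\[
\dist(v,x)\le\frac{2\varepsilon}{\sqrt{\tau_G}},\qquad
\dist(\sgn(v),x)\le\frac{4\varepsilon}{\sqrt{\tau_G}} .
\]
\item[(b)] If $\tilde x$ is a minimizer of LSP and $\|W\circ(\hat X-\tilde x\tilde x^*)\|<\tau_G/(1+\sqrt d)$, then $\tilde x\tilde x^*$ is the unique minimizer of SDP.
\end{enumerate}
\end{theorem}

This contains Theorem \ref{thm:old}. Indeed, $x$ is feasible for both LSP and ER, so (a) applies to $v=\tilde x$ and to $v=z$. Also $\|z\|_2^2=d$ forces $\|z\|_\infty\ge1$, so $4\le 2c_z$.

Thus $c_z$, which a priori ranges from $2$ to $\sqrt{2+2d}$, can always be replaced by $2$. The same holds in Corollaries 3.2--3.4 of \cite{FKM}, which follow from the theorem by estimating $\varepsilon$.

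The trace inequality behind Theorem \ref{thm:main} has two further consequences, which are not used in its proof. The first explains why no smallness assumption on the noise is required: $\hat L$ never has two eigenvalues far below $\tau_G$.

\begin{corollary}\label{cor:eig}
The two smallest eigenvalues of $\hat L$ satisfy $\lambda_1(\hat L)+\lambda_2(\hat L)\ge\tau_G/2$.
\end{corollary}

The second concerns SDP when it is not tight. For the orthogonal group, a bound of this kind in terms of the spectral norm of the noise is given in \cite[Corollary 3]{MB}.

\begin{corollary}\label{cor:sdp}
Assume $\tau_G>0$. Let $Z$ be a minimizer of SDP, of any rank, and let $u$ be an eigenvector for its largest eigenvalue. Then $\dist(\sgn(u),x)\le4\sqrt2\,\varepsilon/\sqrt{\tau_G}$.
\end{corollary}

\section{Proofs}

Recall that $A,B\succeq0$ implies $\tr(AB)\ge0$ and $A\circ B\succeq0$. The latter is Schur's product theorem; it follows by writing $B$ as a sum of matrices $bb^*$, since $A\circ bb^*=\diag(b)A\diag(b)^*$. By the definition of the spectral gap, $L_G\succeq\tau_G(I-\one\one^*/d)$. Multiplying entrywise by $C$ gives
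\begin{equation}\label{eq:schur}
L_G\circ C\succeq\tau_G\,(I-C/d)\qquad\text{for every }C\succeq0\text{ with unit diagonal}.
\end{equation}

The next lemma is the trace inequality. The quantity $\tr P-\|P\|$ in it is the sum of all eigenvalues of $P$ except the largest.

\begin{lemma}\label{lem:trace}
Every $d\times d$ matrix $P\succeq0$ satisfies
\[
\tau_G\,(\tr P-\|P\|)\le2\tr(\hat LP).
\]
\end{lemma}

\begin{proof}
By continuity we may assume that all $p_\ell:=P_{\ell,\ell}$ are positive. The matrix $C$ with entries $C_{\ell,j}=P_{\ell,j}/\sqrt{p_\ell p_j}$ is positive semidefinite with unit diagonal. In particular $\tr(CP)\le\|P\|\tr C=d\|P\|$. Hence \eqref{eq:schur} gives
\[
\tau_G(\tr P-\|P\|)\le\tr\big((L_G\circ C)P\big)
=\sum_{(\ell,j)\in E}w_{\ell,j}\Big(p_\ell-\frac{|P_{\ell,j}|^2}{\sqrt{p_\ell p_j}}\Big).
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
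\frac{|P_{\ell,j}|^2}{\sqrt{p_\ell p_j}}\ge2|P_{\ell,j}|-\sqrt{p_\ell p_j}\ge2|P_{\ell,j}|-\frac{p_\ell+p_j}{2}.
\end{equation}
As $W$ is symmetric and $|\hat X_{\ell,j}|=1$ on $E$, the sum above is therefore at most
\[
2\sum_{(\ell,j)\in E}w_{\ell,j}\big(p_\ell-|P_{\ell,j}|\big)
\le2\sum_{(\ell,j)\in E}w_{\ell,j}\big(p_\ell-\operatorname{Re}(\hat X_{\ell,j}P_{j,\ell})\big)
=2\tr(\hat LP).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take $P=xx^*+vv^*$. It has the same nonzero eigenvalues as the Gram matrix of $x$ and $v$, whose eigenvalues are $d\pm|x^*v|$. So $\tr P-\|P\|=d-|x^*v|=\frac12\dist(v,x)^2$. Lemma \ref{lem:trace} and \eqref{eq:noise} now yield the first bound:
\[
\tau_G\dist(v,x)^2\le4\,(x^*\hat Lx+v^*\hat Lv)\le4\varepsilon^2 .
\]
If $\alpha,\beta\in\Co$ and $|\beta|=1$, then $|\sgn(\alpha)-\alpha|\le\big|1-|\alpha|\big|\le|\alpha-\beta|$, and so $|\sgn(\alpha)-\beta|\le2|\alpha-\beta|$. Applied entrywise, this shows $\dist(\sgn(v),x)\le2\dist(v,x)$, which gives the second bound.

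(b) Put $\mu_\ell=\tilde x_\ell^*(\hat L\tilde x)_\ell$. The derivative of the objective at $\tilde x$ with respect to the phase of the $\ell$-th entry is $2\operatorname{Im}\mu_\ell$, so minimality makes $\mu_\ell$ real. Thus $S=\hat L-\diag(\mu)$ is Hermitian, and $S\tilde x=0$.

With $\Delta=W\circ(\hat X-\tilde x\tilde x^*)$ we have $\hat L=L_G\circ\tilde x\tilde x^*-\Delta$. The first term annihilates $\tilde x$ because $L_G\one=0$, so $|\mu_\ell|=|(\Delta\tilde x)_\ell|\le\sqrt d\,\|\Delta\|$. By \eqref{eq:schur} with $C=\tilde x\tilde x^*$, every unit vector $u\perp\tilde x$ satisfies
\[
u^*Su\ge\tau_G-\|\Delta\|-\sqrt d\,\|\Delta\|>0 .
\]
Hence $S\succeq0$, with kernel spanned by $\tilde x$. For every feasible $Z$ we get
\[
\tr(\hat LZ)-\tilde x^*\hat L\tilde x=\tr(SZ)\ge0 .
\]
Equality forces the range of $Z$ into the kernel of $S$, and then the unit diagonal gives $Z=\tilde x\tilde x^*$.
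\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eig}]
Apply Lemma \ref{lem:trace} to the orthogonal projection onto the span of two orthonormal eigenvectors for $\lambda_1(\hat L)$ and $\lambda_2(\hat L)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sdp}]
Scale $u$ so that $\|u\|_2^2=d$. Since $\tr Z=d$, the largest eigenvalue of $Z$ is at most $d$ and all others are at most $d/2$. Thus $Z\preceq(dI+uu^*)/2$, and likewise $xx^*\preceq(dI+xx^*)/2$. For $P=xx^*+Z$ it follows that $\|P\|\le d+(d+|x^*u|)/2$, that is, $\tr P-\|P\|\ge\frac14\dist(u,x)^2$. Since $xx^*$ is feasible, $\tr(\hat LP)\le\varepsilon^2$. Lemma \ref{lem:trace} gives $\tau_G\dist(u,x)^2\le8\varepsilon^2$, and passing to $\sgn(u)$ costs a factor of at most $2$ as before.
\end{proof}

\section{Evaluation on a cycle}

The bounds can be tested on an example that is solvable exactly. Let $G$ be the cycle on $d\ge3$ vertices with unit weights, so that $\tau_G=4\sin^2(\pi/d)$. Take $x=\one$ and $\hat X_{\ell,\ell+1}=e^{i\pi/d}$, with indices modulo $d$. The vectors $(e^{2\pi ik\ell/d})_{\ell}\in\Tor^d$ are eigenvectors of $\hat L$ with eigenvalues $4\sin^2\frac{(2k+1)\pi}{2d}$. The smallest value occurs for $k=0$ and $k=-1$.

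The vector $\tilde x$ with $k=-1$ is therefore a minimizer of both LSP and ER, and it is orthogonal to $x$. Since $\dist(\tilde x,x)^2=2d$ and $\varepsilon^2=8d\sin^2\frac{\pi}{2d}$, we find
\[
\dist(\tilde x,x)=\cos\Big(\frac{\pi}{2d}\Big)\frac{2\varepsilon}{\sqrt{\tau_G}},
\qquad
\lambda_1(\hat L)+\lambda_2(\hat L)=\frac{\tau_G}{2\cos^2\frac{\pi}{2d}} .
\]
Letting $d\to\infty$ shows that the absolute constants in the first bound of Theorem \ref{thm:main}(a), in Corollary \ref{cor:eig} and in Lemma \ref{lem:trace} cannot be improved. We do not claim this for the bounds on the rounded vectors.

\section{Discussion and future work}

The new step is Lemma \ref{lem:trace}, applied to $xx^*+vv^*$; we are not aware of an earlier statement of it. When $v\in\Tor^d$, this matrix has constant diagonal, and the computation reduces to the one made for LSP in \cite{FKM}, part of which goes back to \cite{Preskitt}. Rescaling $P$ to unit diagonal is what lets the same lines handle an eigenvector with entries of unequal modulus.

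The other ingredients are known. If $P$ is the Gram matrix of vectors $a_1,\dots,a_d$, then \eqref{eq:amgm} amounts to the $\sqrt2$-Lipschitz bound for the map $a\mapsto aa^*/\|a\|_2$ modulo phase. This bound is used in phase retrieval \cite{BZ,Balan} and is a special case of the Araki--Yamagami inequality \cite{AY}. Normalizing vectors at the vertices and invoking the spectral gap is also central to \cite{BSS}. The estimate for $\sgn$ is the one used in \cite{FKM}. Part (b) is the standard dual certificate argument, as in \cite{BBS}, and the tightness condition is due to Preskitt \cite{Preskitt}. We included its proof so that no part of Theorem \ref{thm:old} is taken on citation.

Theorem \ref{thm:main}(a) does not ask for an exact minimizer, only for a vector that fits the data at least as well as $x$. This may be useful in analyzing iterative solvers that are stopped early. It would also be interesting to find the sharp analogue of Lemma \ref{lem:trace} for synchronization over orthogonal and unitary groups.

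\begin{thebibliography}{99}

\bibitem{AY} H.~Araki and S.~Yamagami, An inequality for Hilbert--Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981), 89--96.

\bibitem{Balan} R.~Balan, Frames and phaseless reconstruction, arXiv:1601.03425.

\bibitem{BZ} R.~Balan and D.~Zou, On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem, arXiv:1506.02092.

\bibitem{BBS} A.~S.~Bandeira, N.~Boumal and A.~Singer, Tightness of the maximum likelihood semidefinite relaxation for angular synchronization, \emph{Math. Program.} 163 (2017), 145--167; arXiv:1411.3272.

\bibitem{BSS} A.~S.~Bandeira, A.~Singer and D.~A.~Spielman, A Cheeger inequality for the graph connection Laplacian, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 1611--1630; arXiv:1204.3873.

\bibitem{FKM} F.~Filbir, F.~Krahmer and O.~Melnyk, On recovery guarantees for angular synchronization, \emph{J. Fourier Anal. Appl.} 27 (2021), article 31; arXiv:2005.02032.

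\bibitem{IPR} M.~Iwen, M.~Perlmutter and M.~P.~Roach, Toward fast and provably accurate near-field ptychographic phase retrieval, arXiv:2112.10804.

\bibitem{IPSV} M.~A.~Iwen, B.~Preskitt, R.~Saab and A.~Viswanathan, Phase retrieval from local measurements: improved robustness via eigenvector-based angular synchronization, \emph{Appl. Comput. Harmon. Anal.} 48 (2020), 415--444; arXiv:1612.01182.

\bibitem{MB} A.~D.~McRae and N.~Boumal, Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs, arXiv:2307.02941.

\bibitem{Preskitt} B.~P.~Preskitt, \emph{Phase Retrieval from Locally Supported Measurements}, PhD thesis, University of California San Diego, 2018. Cited as reported in \cite{FKM}.

\bibitem{Singer} A.~Singer, Angular synchronization by eigenvectors and semidefinite programming, \emph{Appl. Comput. Harmon. Anal.} 30 (2011), 20--36; arXiv:0905.3174.

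\bibitem{ZB} Y.~Zhong and N.~Boumal, Near-optimal bounds for phase synchronization, \emph{SIAM J. Optim.} 28 (2018), 989--1016; arXiv:1703.06605.

\end{thebibliography}
\end{document}
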